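\documentclass[twocolumn,aps,pre]{revtex4-2}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Finite-time consensus in a compromise process: A proof by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Agents in a compromise process meet in random pairs, and both participants leave with the average of their two opinions. Krapivsky and Plakhov proved that $N$ agents almost surely reach exact consensus if $N=2^k$. For initial opinions in general position, they also proved that no other $N$ allows consensus, and that the shortest route to it has $k\cdot 2^{k-1}$ steps. We give a shorter proof of these results. Each averaging is replaced by an exchange of cards decided by a fair coin. The restriction on $N$ and the lower bound on the number of steps are then read off one integer, the number of outcomes in which a card ends with its original owner. We also note that for every $k\geq 3$, consensus is almost surely reached on a graph with $2^k$ vertices that does not contain the $k$-dimensional cube, contrary to a conjecture of the same authors.
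\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

Consider $N$ agents whose initial opinions $x_1,\ldots,x_N$ are real numbers. A step of the compromise process consists of drawing a pair of distinct agents $i$ and $j$, uniformly and independently of earlier draws, and updating their current opinions by the rule
\begin{equation}
\label{rule}
(x_i,x_j) \to \left(\frac{x_i+x_j}{2},\frac{x_i+x_j}{2}\right).
\end{equation}

The rule \eqref{rule} underlies models of opinion formation \cite{Fortunato} and gossip algorithms \cite{Shah}. Probabilists know it as the averaging process and have studied how fast the opinions approach each other \cite{AL,CDSZ}. Our subject is {\em consensus}, by which we mean exact equality of all opinions after finitely many steps. The case $N=1$ is trivial, so we take $N\geq 2$. The smallest systems already differ sharply:
\begin{enumerate}
\item Two agents agree after their first meeting.
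\item Three agents with opinions $(u,u,v)$, $u\ne v$, keep this pattern forever, up to order.
\item Four agents agree after the meetings $12$, $34$, $13$, $24$.
\end{enumerate}

Special initial opinions may produce consensus by accident. To exclude them, one says that $x_1,\ldots,x_N$ are in {\em general position} if integers $c_1,\ldots,c_N$ satisfying
\begin{equation}
\label{general}
\sum_{l=1}^N c_l\, x_l=0, \qquad \sum_{l=1}^N c_l=0
\end{equation}
must all vanish. Krapivsky and Plakhov \cite{KP} established the following two theorems.

\bigskip\noindent
{\bf Theorem 1}. (i) If $N=2^k$, then from arbitrary initial opinions the process almost surely reaches consensus. (ii) If $N$ is not a power of two and the initial opinions are in general position, then no finite sequence of steps leads to consensus.

\bigskip\noindent
{\bf Theorem 2}. If $N=2^k$ and the initial opinions are in general position, then a shortest sequence of steps leading to consensus has length $k\cdot 2^{k-1}$.

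\bigskip
The proof in Ref.~\cite{KP} follows the dynamics step by step three times: for the growth of clusters, for the form of the coefficients in each opinion, and for the history of the least active agent. It invokes general position twice, each time after a comparison with the conserved mean.

The closest earlier work is by Shi, Li, Johansson, and Johansson \cite{Shi}, who obtained deterministic versions of both theorems. They state impossibility for almost all initial opinions, and minimality for sequences that work for all initial opinions. Their proof combines a parity argument for a special initial vector, a lemma on countable unions of subspaces, a recursive estimate of the diagonal of a matrix product, and a construction on the cube.

In the proof below, the rule \eqref{rule} enters once, when we interpret opinions as expected values in a card shuffle. General position also enters once. The properties of the coefficients that the earlier proofs carry through the dynamics (dyadic form, positivity, normalization, conservation, and the diagonal estimate) then require no separate inductions, because the coefficients count outcomes of coin tosses. Theorem 1(ii) and the lower bound in Theorem 2 both come from the single equation \eqref{key}.

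The simplification lies in this arrangement, and the ingredients are known. Following a random token through the averaging process is the random penny argument of Aldous and Lanoue \cite{AL,Aldous}. Shuffles made of random exchanges were studied by Angel and Holroyd \cite{AH}. Janzer, Johnson, and Leader \cite{JJL} related them to partial averaging of vectors, and used a potential function to show that making every card uniform takes at least $\frac12 N\log_2 N$ tosses, even with biased coins. The cube construction appears in Refs.~\cite{Shi,JJL,KP}, and we pass from it to almost sure consensus as in Ref.~\cite{KP}. The obstruction that $N$ must divide a power of two, and the inequality \eqref{stay}, occur in Refs.~\cite{Shi,KP}. Here we obtain them by counting.

Sections \ref{sec:proof1} and \ref{sec:proof2} contain self-contained proofs of Theorems 1 and 2. In Sec.~\ref{sec:future}, we turn to graphs and give a counterexample to the conjecture made in Ref.~\cite{KP}.

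\section{Proof of Theorem 1}
\label{sec:proof1}

Fix a {\em schedule}, that is, a list of $m$ pairs of agents. Give each agent $j$ a card, called card $j$, bearing the number $x_j$. For each pair on the list in turn, toss a fresh fair coin. On heads the two agents exchange the cards they hold, and on tails nothing happens.

Such a toss replaces the expected numbers held by the two agents by their average, which is the rule \eqref{rule}. Hence {\em the opinion of an agent is the expected number on the card that this agent holds}. Among the $2^m$ equally likely outcomes of the tosses, let $n_{ij}$ be the number that leave agent $i$ with card $j$. The final opinion of agent $i$ is then
\begin{equation}
\label{cards}
x_i^{(m)} = 2^{-m}\sum_{l=1}^N n_{il}\,x_l .
\end{equation}

To prove (i), label the $N=2^k$ agents by strings of $k$ binary digits. The {\em cube schedule} consists of $k$ rounds, and round $r$ lists the $N/2$ disjoint pairs whose labels differ only in the $r$-th digit. Its length is $M=k\cdot 2^{k-1}$. In round $r$, each card meets exactly one fresh coin, which decides whether the $r$-th digit of its location is flipped. Every card therefore ends with a uniformly distributed agent. By \eqref{cards}, all final opinions are equal, whatever the starting opinions were.

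Now cut the random sequence of pairs into consecutive blocks of length $M$. The blocks are independent, and each coincides with the cube schedule with probability $\binom{N}{2}^{-M}>0$. Almost surely some block does, and this proves (i).

To prove (ii), let the initial opinions be in general position, and let a schedule of length $m$ lead to consensus. Take any two agents $i$ and $j$. The integers $c_l=n_{il}-n_{jl}$ satisfy both equations \eqref{general}: the first by \eqref{cards}, and the second because each agent holds one card in every outcome. Thus all $c_l$ vanish, and in particular $n_{ij}=n_{jj}$. In every outcome, card $j$ is held by exactly one agent, so summing over $i$ gives
\begin{equation}
\label{key}
N\, n_{jj} = 2^m .
\end{equation}
Hence $N$ is a power of two. \hfill$\square$

\section{Proof of Theorem 2}
\label{sec:proof2}

The cube schedule has length $k\cdot 2^{k-1}$. Take any schedule of length $m$ leading to consensus, and let agent $j$ belong to $d_j$ of its pairs. If these $d_j$ coins show tails, card $j$ never moves, whatever the other coins show. Therefore
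\begin{equation}
\label{stay}
n_{jj}\geq 2^{m-d_j}.
\end{equation}
Equation \eqref{key} says that $n_{jj}=2^{m-k}$, so $d_j\geq k$ for every $j$. Consequently $2m=\sum_j d_j\geq k\cdot 2^k$. \hfill$\square$

\medskip
The same count applies to partial consensus. Let $N$ be arbitrary and the initial opinions be in general position. If $q$ agents share an opinion after $m$ steps, then $n_{ij}=n_{jj}$ for all $i$ and $j$ among them, so $q\,n_{jj}\leq 2^m$. By \eqref{stay}, each of these agents has taken part in at least $\log_2 q$ steps. Forming a cluster of $2^k$ agents thus takes at least $k\cdot 2^{k-1}$ steps, however many other agents are available to help.

\section{Future directions}
\label{sec:future}

On a graph, the agents sit at the vertices, and each step applies \eqref{rule} to a uniformly chosen edge. Krapivsky and Plakhov \cite{KP} conjectured that, for initial opinions in general position, a connected graph with $2^k$ vertices allows consensus only if it contains the $k$-dimensional cube $C_k$. This fails for every $k\geq 3$, because the last round of the cube schedule can be rearranged.

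Divide the agents into two halves according to the last digit of their labels. After $k-1$ rounds, each half is in consensus. Any perfect matching between the halves therefore completes the task. Choose a square $u_1u_2u_3u_4$ in one half, and let $v_1,\ldots,v_4$ be the respective neighbors of its vertices in the other half. Replace the edges $u_1v_1$ and $u_2v_2$ by $u_1v_2$ and $u_2v_1$. The resulting graph is known as the twisted cube \cite{ENS}. It carries a schedule that equalizes arbitrary opinions, so the block argument of Sec.~\ref{sec:proof1} gives consensus almost surely.

The twisted cube has as many vertices and edges as $C_k$, so it could contain a copy of $C_k$ only by being isomorphic to it. But it contains the pentagon $u_1v_2v_3u_3u_2$, whereas $C_k$ is bipartite.

It remains to determine which graphs allow consensus from initial opinions in general position. By Sec.~\ref{sec:proof1}, they are exactly the graphs on which some fixed sequence of fair exchanges along edges makes the location of every card uniform. We do not know a structural description of these graphs.

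\begin{thebibliography}{99}

\bibitem{Fortunato}
C. Castellano, S. Fortunato, and V. Loreto, Statistical physics of social dynamics, Rev. Mod. Phys. {\bf 81}, 591 (2009).

\bibitem{Shah}
D. Shah, Gossip algorithms, Found. Trends Netw. {\bf 3}, 1 (2009).

\bibitem{AL}
D. Aldous and D. Lanoue, A lecture on the averaging process, Probab. Surv. {\bf 9}, 90 (2012).

\bibitem{CDSZ}
S. Chatterjee, P. Diaconis, A. Sly, and L. Zhang, A phase transition for repeated averages, Ann. Probab. {\bf 50}, 1 (2022).

\bibitem{KP}
P. L. Krapivsky and A. Yu. Plakhov, Finite-time consensus in a compromise process, arXiv:2509.01024 (2025).

\bibitem{Shi}
G. Shi, B. Li, M. Johansson, and K. H. Johansson, Finite-time convergent gossiping, IEEE/ACM Trans. Netw. {\bf 24}, 2782 (2016); arXiv:1206.0992.

\bibitem{Aldous}
D. Aldous, Interacting particle systems as stochastic social dynamics, Bernoulli {\bf 19}, 1122 (2013); arXiv:1309.6766.

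\bibitem{AH}
O. Angel and A. E. Holroyd, Perfect shuffling by lazy swaps, Electron. Commun. Probab. {\bf 23}, 1 (2018); arXiv:1802.05200.

\bibitem{JJL}
B. Janzer, J. R. Johnson, and I. Leader, Partial shuffles by lazy swaps, arXiv:2210.13286 (2022).

\bibitem{ENS}
A.-H. Esfahanian, L. M. Ni, and B. E. Sagan, The twisted $N$-cube with application to multiprocessing, IEEE Trans. Comput. {\bf 40}, 88 (1991).

\end{thebibliography}

\end{document}
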